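# A Short Convergence Proof for Tits's Active-Set Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1999 Tits proposed an affine-scaling method for linear programs in $n$ variables whose search direction need only involve the $n$ most nearly active constraints. He proved that it converges from any strictly feasible point, provided the solution set is nonempty and bounded and the constraints satisfy two linear independence conditions. He also proved that the rate is Q-quadratic if the solution is a strictly complementary vertex whose multipliers do not exceed the method's cap.

We give a short, self-contained proof of both theorems for the same method and under the same assumptions, except that the solution set need not be bounded. A sign argument shows that the iterates converge. A single estimate on the multipliers then gives both the optimality of the limit and the quadratic rate.

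## 1 Introduction and Algorithm Statement

We study the linear program

$$(P)\qquad \text{minimize } \langle c,x\rangle \quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ is $m\times n$ and $c\neq0$. When $m\gg n$, it is attractive to compute each search direction from only a few constraints. Tits [1] did so in an interior-point iteration called IPAS. Under the assumptions recalled below, he proved global convergence [1, Theorem 2.7] and a local quadratic rate [1, Theorem 2.11].

His analysis, which descends from [2, 3], uses sixteen auxiliary statements. The global part relies on nested subsequence arguments, on nonsingularity of the Newton matrix at boundary points, and on connectedness of the set of limit points. The local part compares the iteration with Newton's method. The approach was later developed for other iterations under the name *constraint reduction* [4, 5, 6, 7]. Closest to the present paper are [5], which weakens the nondegeneracy assumptions, and [6], which proves that the iterates of a class of such methods converge to a single point. To our knowledge, the later proofs of a quadratic rate still go through the comparison with Newton's method.

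Our proof also starts from convergence to a single point. We then define a candidate multiplier $\lambda^*$ by a formula, before knowing that the limit is even stationary, and bound its distance to the computed multipliers (Lemma 2.2). This one bound controls the stepsize, identifies the limit as a solution, and gives the rate. We need no limiting Newton matrix, no a priori bound on the search directions or the computed multipliers, and no result on Newton's method.

Let $\mathbf m=\{1,\dots,m\}$ and let $a_i$ be row $i$ of $A$. For $J\subseteq\mathbf m$, $A_J$ and $v_J$ consist of the rows of $A$ and the entries of $v$ indexed by $J$. We write $S$, $S^\circ$ and $S^*$ for the sets of feasible, strictly feasible and optimal points. The slack vector at $x$ is $s=b-Ax$ (this is $-g(x)$ in [1]), and $I(x)=\{i:s_i=0\}$. A feasible point $x$ is optimal if some $\lambda\in\mathbb R^m$ satisfies the KKT conditions

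$$A^T\lambda=-c,\qquad \lambda\ge0,\qquad \lambda_i=0\quad\forall i\notin I(x).\tag{1}$$

Our standing assumptions are those of [1], with boundedness of $S^*$ dropped from A2.

**Assumption A1.** $S^\circ\ne\emptyset$.

**Assumption A2.** $S^*\neq\emptyset$.

**Assumption A2′.** $A_\Omega$ has rank $n$ whenever $|\Omega|\ge n$.

**Assumption A3.** At every $x\in S$, the rows of $A_{I(x)}$ are linearly independent.

We state the iteration of [1] in terms of the ratios $r_i=a_i\Delta x/s_i$, $i\in\mathbf m$.

**Iteration IPAS.**

*Parameters.* $\beta\in(0,1)$, $\lambda_{\max}>0$.

*Data.* $x\in S^\circ$, $\lambda\in\mathbb R^m$ with $\lambda>0$, and $\Omega\subseteq\mathbf m$ with $|\Omega|\ge n$.

*Step 1.* Find $(\Delta x,\bar\lambda)$ from the linear equations

$$A^T\bar\lambda=-c,\tag{2}$$

$$\bar\lambda_i=\lambda_ir_i\quad(i\in\Omega),\qquad \bar\lambda_i=0\quad(i\notin\Omega).\tag{3}$$

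*Step 2.*

(i) Let $\bar t=1/\max_{i\in\mathbf m} r_i$ if some $r_i$ is positive, and $\bar t=\infty$ otherwise. Put

$$t=\min\{1,\max\{\beta\bar t,\ \bar t-\|\Delta x\|\}\},\qquad x^+=x+t\Delta x.\tag{4}$$

(ii) If $\bar\lambda_i\le -s_i$ for some $i$, keep $\lambda^+=\lambda$. Otherwise put

$$\lambda_i^+=\min\{\lambda_{\max},\max\{\bar\lambda_i,\|\Delta x\|^2\}\}\qquad\forall i\in\mathbf m.\tag{5}$$

(iii) Let $\Omega^+\subseteq\mathbf m$ be any set containing the indices of the $n$ smallest entries of $s^+=b-Ax^+$.

Ties in (iii) may be broken arbitrarily. Nothing below changes if the inequality in (ii) is made strict. The following routine fact is checked in the appendix.

**Lemma 1.1** *Step 1 has a unique solution. Moreover $t>0$, $x^+\in S^\circ$ and $\lambda^+>0$.*

The iteration can therefore be repeated from any data $(x^0,\lambda^0,\Omega^0)$, and a superscript $k$ marks the quantities of iteration $k$. The sequence $\{\lambda^k\}$ is bounded, since $0<\lambda_i^k\le\max\{\lambda_i^0,\lambda_{\max}\}$. The slacks obey

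$$s_i^{k+1}=(1-t^kr_i^k)\,s_i^k\qquad\forall i\in\mathbf m.\tag{6}$$

## 2 Convergence Analysis

Several ingredients come from earlier work. Inequality (7) and its use in proving convergence of affine-scaling iterates are due to Tseng and Luo [8]; see also [9, 10], and [5, 6] for constraint-reduced methods. Our proof of (7) uses sign patterns to eliminate the weights, an idea found in Stewart [11] and Todd [12]. Lemma 2.2 is a quantitative version of [1, Lemma 2.2]. The two reasons for nonnegativity of $\lambda^*$ in Theorem 2.4 both appear in [1], which follows [2, 3].

We write $u^k=O(v_k)$ if $\|u^k\|\le Cv_k$ for some constant $C$ and all large $k$. This does not presuppose that $v_k$ is small or bounded.

### 2.1 Global Convergence

The first lemma is proved in the appendix.

**Lemma 2.1** *There is $\gamma>0$ such that*

$$-\langle c,\Delta x^k\rangle\ge\gamma\|\Delta x^k\|\qquad\forall k,\tag{7}$$

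*and $\{x^k\}$ converges to a point $x^*\in S$.*

Let $s^*=b-Ax^*$, $I=I(x^*)$ and $N=\mathbf m\setminus I$. The slacks indexed by $I$ tend to zero, and the others have positive limits. Since $|I|\le n$ by A3, Step 2(iii) gives $I\subseteq\Omega^k$ for large $k$. Hence, for large $k$,

$$r_i^k=\bar\lambda_i^k/\lambda_i^k\quad(i\in I),\qquad r_i^k=O(\|\Delta x^k\|)\quad(i\in N).\tag{8}$$

By A3, $A_I^T$ has a left inverse $B$. Define $\lambda^*\in\mathbb R^m$ by

$$\lambda_I^*=-Bc,\qquad \lambda_N^*=0.$$

(Blocks indexed by an empty set are omitted.)

**Lemma 2.2** *We have*

$$\bar\lambda^k-\lambda^*=O(\|\lambda_N^k\|\,\|\Delta x^k\|),\quad\text{and hence}\quad \bar\lambda^k-\lambda^*=O(\|\Delta x^k\|).\tag{9}$$

*Proof.* For $i\in N$, (3) gives $|\bar\lambda_i^k|\le\lambda_i^k|r_i^k|$, so these entries satisfy the first bound by (8). So do the remaining entries, because multiplying (2) by $B$ gives

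$$\bar\lambda_I^k-\lambda_I^*=-BA_N^T\bar\lambda_N^k.$$

The second bound follows since $\{\lambda^k\}$ is bounded. $\square$

**Lemma 2.3** *If $\inf_k\lambda_i^k>0$ for every $i\in I$, then $\Delta x^k\to0$.*

*Proof.* By (8) and (9), $r_i^k=O(1+\|\Delta x^k\|)$ for every $i\in\mathbf m$. Thus (4) gives, for some $C>0$ and all large $k$,

$$1/t^k\le\max\{1,\ \beta^{-1}\max_i r_i^k\}\le C(1+\|\Delta x^k\|).$$

Multiplying by $t^k/C$, we get $t^k\ge 1/C-\|x^{k+1}-x^k\|$. Since $\{x^k\}$ converges, eventually $t^k\ge1/(2C)$, and so $\Delta x^k=(x^{k+1}-x^k)/t^k\to0$. $\square$

**Theorem 2.4** *Under A1, A2, A2′ and A3, $\{x^k\}$ converges to a solution $x^*$ of (P), and $\lambda^*$ is its unique KKT multiplier vector.*

*Proof.* It suffices to show that $\lambda_I^*\ge0$ and that $\bar\lambda^k\to\lambda^*$ along some subsequence. Then (2) gives $A^T\lambda^*=-c$, so (1) holds at $x^*$, and uniqueness follows from A3.

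*Case 1: $\inf_k\lambda_i^k>0$ for every $i\in I$.* By Lemma 2.3 and (9), $\bar\lambda^k\to\lambda^*$. For $i\in I$, the positive sequence $\{s_i^k\}$ tends to zero, so it decreases infinitely often. By (6) and (8), $\bar\lambda_i^k>0$ infinitely often. Hence $\lambda_i^*\ge0$.

*Case 2: $\inf_k\lambda_j^k=0$ for some $j\in I$.* Let $K$ be the set of $k$ for which $\lambda_j^{k+1}<\min_{\ell\le k}\lambda_j^\ell$. Then $K$ is infinite and $\lambda_j^{k+1}\to0$ on $K$. For $k\in K$ we have $\lambda^{k+1}\neq\lambda^k$, so (5) was applied. Therefore

$$\min\{\lambda_{\max},\|\Delta x^k\|^2\}\le\lambda_j^{k+1}\qquad\text{and}\qquad\bar\lambda^k\ge-s^k.$$

The first inequality gives $\Delta x^k\to0$ on $K$, so $\bar\lambda^k\to\lambda^*$ on $K$ by (9). The second then gives $\lambda_I^*\ge-s_I^*=0$. $\square$

### 2.2 Local Rate of Convergence

As in [1], two further assumptions are in force in this subsection.

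**Assumption A4.** $A_Iv=0$ implies $v=0$.

**Assumption A5.** $\lambda_i^*>0$ for every $i\in I$.

**Lemma 2.5** *$\Delta x^k\to0$, $\bar\lambda^k\to\lambda^*$, and (5) is applied for all large $k$.*

*Proof.* Let $i\in I$. By (9) and A5 there is $\varepsilon>0$ such that, for each large $k$, either $\|\Delta x^k\|\ge\varepsilon$ or $\bar\lambda_i^k\ge\lambda_i^*/2$. Whichever branch of Step 2(ii) is taken, it follows that

$$\lambda_i^{k+1}\ge\min\{\lambda_i^k,\ \lambda_{\max},\ \varepsilon^2,\ \lambda_i^*/2\}.$$

By induction, $\inf_k\lambda_i^k>0$. Lemma 2.3 and (9) now give the two limits. The last claim holds because $\bar\lambda^k+s^k\to\lambda^*+s^*$, whose entries are all positive by A5. $\square$

**Theorem 2.6** *Suppose that A1–A5 and A2′ hold and that $\lambda_i^*\le\lambda_{\max}$ for all $i$. Then $(x^k,\lambda^k)\to(x^*,\lambda^*)$ Q-quadratically.*

*Proof.* Let $e_k=\|x^k-x^*\|+\|\lambda^k-\lambda^*\|$. We have $\lambda_i^*=\min\{\lambda_{\max},\max\{\lambda_i^*,0\}\}$, and $\min$ and $\max$ are 1-Lipschitz in each argument. Comparison with (5) gives, for large $k$,

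$$|\lambda_i^{k+1}-\lambda_i^*|\le|\bar\lambda_i^k-\lambda_i^*|+\|\Delta x^k\|^2\qquad\forall i\in\mathbf m.\tag{10}$$

Thus $e_k\to0$ by Lemma 2.5, and $r_i^k\to1$ for $i\in I$ by (8) and A5.

For $i\in I$ we have $s_i^k=a_i(x^*-x^k)=O(e_k)$, so $a_i\Delta x^k=r_i^ks_i^k=O(e_k)$. By A4, $\Delta x^k=O(e_k)$. Also $\|\lambda_N^k\|\le e_k$, because $\lambda_N^*=0$. Hence (9) and (10) give

$$\bar\lambda^k-\lambda^*=O(e_k^2),\qquad\lambda^{k+1}-\lambda^*=O(e_k^2).\tag{11}$$

By (8) and (11), $r_i^k=1+O(e_k)$ for $i\in I$ and $r_i^k=O(e_k)$ for $i\in N$. Since $I\ne\emptyset$ by A4, $\bar t^k=1+O(e_k)$. By (4),

$$\min\{1,\ \bar t^k-\|\Delta x^k\|\}\le t^k\le1,$$

so $t^k=1+O(e_k)$ as well. Now (6) gives

$$a_i(x^*-x^{k+1})=(1-t^kr_i^k)\,s_i^k=O(e_k^2)\qquad\forall i\in I.$$

By A4, $x^{k+1}-x^*=O(e_k^2)$. Together with (11), this shows that $e_{k+1}=O(e_k^2)$. $\square$

## 3 Conclusion

Both convergence theorems of [1] follow from convergence of the iterates and the estimate (9). The weaker form of that estimate is enough for global convergence. In the stronger form, each of the two factors is of the order of the current error near a strictly complementary vertex, which explains the quadratic rate. We have treated Iteration IPAS only. The predictor-corrector, infeasible-start and quadratic programming results of [5, 6, 7] are not reproved here.

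## 4 Appendix: Remaining Proofs

**Proof of Lemma 1.1.** Substituting (3) into (2) gives

$$\Big(\sum_{i\in\Omega}\frac{\lambda_i}{s_i}\,a_i^Ta_i\Big)\Delta x=-c.$$

The matrix is positive definite by A2′. So $(\Delta x,\bar\lambda)$ exists and is unique, and $\Delta x\ne0$ because $c\neq0$. It follows that $\lambda^+>0$ and $0<t<\bar t$. Hence $s_i^+=(1-tr_i)s_i>0$ for all $i$. $\square$

**Proof of Lemma 2.1.** Define the *type* of iteration $k$ to be the set $\Omega^k$ together with the signs ($+$, $-$ or $0$) of the entries of $\bar\lambda^k$. Let $p(k)$ be the first iteration having the same type as $k$. There are finitely many types, hence finitely many vectors $\bar\lambda^{p(k)}$. Let $\delta>0$ be a lower bound on the absolute values of their nonzero entries.

For $i\in\Omega^k$, (3) shows that $a_i\Delta x^k$ has the same sign as $\bar\lambda_i^k$, and therefore as $\bar\lambda_i^{p(k)}$. Using (2) at iteration $p(k)$, we obtain

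$$-\langle c,\Delta x^k\rangle=\sum_{i\in\Omega^k}\bar\lambda_i^{p(k)}\,a_i\Delta x^k\ \ge\ \delta\sum_{i\in\Omega^k}|a_i\Delta x^k|\ \ge\ \gamma\|\Delta x^k\|.$$

Here $\gamma>0$ is independent of $k$, because by A2′ each of the finitely many maps $v\mapsto\sum_{i\in\Omega}|a_iv|$ with $|\Omega|\ge n$ is a norm. This proves (7). Multiplying (7) by $t^k$ and summing, we get from A2 that

$$\gamma\sum_{k\ge0}\|x^{k+1}-x^k\|\le\langle c,x^0\rangle-\min_{x\in S}\langle c,x\rangle<\infty.$$

So $\{x^k\}$ converges, and its limit lies in the closed set $S$. $\square$
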